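# Lower Bounds in Linear Dynamic Approximation Theory

Claude

*Autonomous unpublished manuscript*

We study algorithms which learn a real function $f$ on a compact metric space from a continuous system of functions, without being told the error $N(f)$ of best uniform approximation. For systems which interpolate on every finite set we prove that the span is dense if and only if some algorithm, choosing its model before it sees the next point, learns every linear $f$ and has bounded errors for every continuous $f$, on all sequences of points. If the point may be seen first, the best constant $C$ in an asymptotic error bound $CN(f)$ for bounded $f$ is 2, for every infinite dimensional system. Two examples delimit Mycielski's estimate at its critical threshold. This answers four questions of Mycielski.

## 1. Introduction

The best uniform approximation of a continuous function from a $d$-dimensional space is governed by a set of at most $d+1$ points. In infinite dimension finite sets may tell us nothing. The functions $1,x,x^4,x^9,\ldots$ interpolate any finite table of values on $[0,1]$, and yet their span is not dense. This paper is about the consequences of that difference for learning.

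In the dynamic approximation theory of Mycielski [12], points $x_0,x_1,\ldots$ are shown one at a time. A linear model predicts $f(x_t)$, commits an error $e_t$, and is then revised. The main theorem of [12] holds in any Hilbert space. It gives $\limsup|e_t|\le\alpha$ for a simple algorithm with a threshold $\alpha$, provided that $\alpha>2N(f)$, where $N(f)$ is the uniform distance from $f$ to the models. Thus a bound for $N(f)$ must be known in advance.

Our main result, Theorem 4.1, shows that no other method of updating a model can avoid this. Consider a real continuous system which interpolates on finite sets, and any algorithm which fixes its model before seeing the next point. Suppose it secures $\limsup|e_t|\le c$ whenever $N(f)$ is small. Then for *every* continuous $f$ with $N(f)>c$ its errors are unbounded on some sequence of points. It follows that, for such systems and algorithms on an infinite compact metric space, the best constant in

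$$\limsup_{t\to\infty}|e_t|\le C\,N(f)\qquad(f\text{ bounded}) \tag{1}$$

is 2 if the models are dense in the continuous functions, and that no constant exists otherwise.

Problem 4.2.1 of [12] asks for an algorithm whose errors exceed $2N(f)$ only finitely often. For real continuous systems on compact metric spaces we show that one exists exactly when the dimension is finite. The negative part holds even if the points are random and are seen before the model is chosen (Section 5). In Section 6 we settle Problems 4.2.2, 4.2.4 and 4.2.7 of [12], which concern the case $\alpha=2N(f)$.

The closest earlier lower bounds known to us are the examples of "bursting" in adaptive identification; see [12, 4.2.5], Egardt [6] and Tsakalis [15]. They treat particular algorithms, or classes of algorithms, with finitely many parameters. In that setting the difficulty can be avoided (Theorem 3.1), whereas Theorems 4.1 and 5.1 put no restriction on memory or computation. Maran and Szepesvári [11] study the amplification of $N(f)$ by least squares and related estimators. The algorithms of Section 3 adapt known ideas, and are included to show that the lower bounds are exact.

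## 2. Notation

$X$ is a compact metric space and $H$ is a *real* Hilbert space.

$\varphi:X\to H$ is continuous and $\|\varphi(x)\|=1$. The relative errors of [12] reduce to this case on dividing $f$ and $\varphi$ by $\|\varphi\|$.

$V\subseteq C(X)$ is the space of *linear functions* $x\mapsto\langle\varphi(x),a\rangle$, $a\in H$, and $\overline V$ is its closure in the supremum norm $\|\cdot\|_\infty$.

$\varphi$ is *complete* if $\overline V=C(X)$. It is *independent* if $V$ interpolates arbitrary values on every finite set. For the kernel $\langle\varphi(x),\varphi(y)\rangle$ these properties are called universality and strict positive definiteness (see [14]).

For a bounded $f:X\to\mathbb R$,

$$N(f)=\inf_{v\in V}\|f-v\|_\infty,\qquad N_0(f)=\sup_{F\text{ finite}}\ \inf_{v\in V}\ \max_{x\in F}|f(x)-v(x)|.$$

If $\varphi$ is independent then $N_0(f)=0$ for all $f$.

$[s]_q=\max(-q,\min(s,q))$ is the truncation of $s$ at level $q$.

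Given points $x_t\in X$ and vectors $a_t\in H$, we put

$$\varphi_t=\varphi(x_t),\qquad v_t=\langle\varphi(\cdot),a_t\rangle,\qquad e_t=f(x_t)-v_t(x_t).$$

A *modeling algorithm* is any rule which determines $a_t$ from the pairs $(x_s,f(x_s))$, $s<t$. A *predicting algorithm* may also use $x_t$. Both may depend on $X$ and $\varphi$. All the linear algorithms of [12] are modeling algorithms. An algorithm *secures* a property for $f$ if the property holds for every sequence $x_0,x_1,\ldots$.

The points are *$\mu$-random* if they are independent with common distribution $\mu$. In statements about random points the algorithms are assumed to be Borel.

## 3. How to Learn When the Nonlinearity Is Unknown

In finite dimension it suffices to fit the past data.

$$\text{Choose } a_t \text{ to minimize } \max_{s<t}|f(x_s)-\langle\varphi_s,a_t\rangle|. \tag{$M_1$}$$

**3.1. Theorem on $(M_1)$.** *If $\dim V<\infty$ and $f$ is bounded, then $(M_1)$ secures $\limsup|e_t|\le N(f)$, and $|e_t|\le 2N(f)$ for all large $t$.*

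*Proof.* The minimum in $(M_1)$ is attained and is at most $N(f)$. Let $P$ be the orthogonal projection onto the span of all the $\varphi_t$. This space is spanned by $\varphi_0,\ldots,\varphi_{T-1}$ for some $T$, so the sequence $Pa_t$ is bounded. If $|e_s|\ge N(f)+\epsilon$ and $t>s$, then

$$\|Pa_t-Pa_s\|\ge|\langle\varphi_s,a_t-a_s\rangle|\ge\epsilon .$$

By compactness there are only finitely many such $s$. This proves both assertions if $N(f)>0$. If $N(f)=0$, then $Pa_t$ is constant for $t\ge T$, and $e_t=\langle\varphi_t,a_{t+1}-a_t\rangle=0$ for those $t$. ∎

For the general case we begin with an algorithm which has a threshold $q>0$.

$$a_0=0,\qquad a_{t+1}=\begin{cases}a_t+n^{-1}(\operatorname{sgn}e_t)\varphi_t&\text{if } |e_t|>q \text{ for the } n\text{th time},\\ a_t&\text{if } |e_t|\le q.\end{cases} \tag{$M_2$}$$

If $q>N(f)$, it makes only finitely many corrections. Indeed, choose $a^*$ and $\gamma>0$ with $|f-\langle\varphi,a^*\rangle|\le q-\gamma$ on $X$. The $n$th correction lowers $\|a^*-a_t\|^2$ by at least $2\gamma/n-1/n^2$, and these numbers have infinite sum.

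Now enumerate the positive rationals as $q_1,q_2,\ldots$, and run a copy of $(M_2)$ with each threshold $q_k$. Let $g_{k,t}\in V$ be the model of the $k$th copy at time $t$. Its *rank* is $k$ plus the number of corrections it has made before time $t$.

$(M_3)$ Start with $g=0$. Take $k=1,\ldots,t$ in order of decreasing rank, breaking ties by the index, and each time replace $g$ by $g_{k,t}+[g-g_{k,t}]_{q_k}$. Call the resulting continuous function $g_t$.

**3.2. Theorem on $(M_3)$.** (i) *The predicting algorithm $a_t=g_t(x_t)\varphi_t$ secures* (1) *with $C=2$.*

(ii) *If $\varphi$ is complete, so does a modeling algorithm which chooses $a_t$ with $\|v_t-g_t\|_\infty\le1/(t+1)$.*

*Proof.* Fix $q_k>N(f)$. The rank of the $k$th copy is bounded by some $K$. Only finitely many corrections are ever made by copies whose current rank is at most $K$. So, for large $t$, the $k$th copy and every copy $l$ treated after it satisfy $|f(x_t)-g_{l,t}(x_t)|\le q_l$.

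Just after the step with index $k$ we therefore have $|f(x_t)-g(x_t)|\le2q_k$. Each later step projects $g(x_t)$ onto an interval containing $f(x_t)$, which cannot increase this distance. Let $q_k$ decrease to $N(f)$. ∎

**3.3. Comments.** 1. Finitely convergent algorithms such as $(M_2)$ go back to Yakubovich [16]. Estimating an unknown error bound together with finitely many parameters, as $(M_1)$ does, is familiar in adaptive control (see Sokolov [13]).

2. $(M_3)$ is a sequential form of Lepskii's method [10]. Jain, Orlitsky and Ravindrakumar [9] prove that 2 is the best factor for combining a given family of estimates in a metric space. Their lower bound concerns procedures which see only those estimates. Theorem 5.1 allows any use of the data.

## 4. How to Defeat Every Modeling Algorithm

**4.1. Theorem.** *Let $\delta>0$ and $c\ge0$, and let $f$ be continuous with*

$$N_0(f)<\delta,\qquad N(f)>c .$$

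(i) *Suppose that a modeling algorithm secures $\limsup|e_t|\le c$ for all continuous $g$ with $N(g)\le\delta$. Then, when it is applied to $f$, some sequence of points gives $\limsup|e_t|=\infty$.*

(ii) *Suppose only that, for all such $g$ and all distributions $\mu$, the modeling algorithm has $\limsup|e_t|\le c$ almost surely on $\mu$-random points. Then, when it is applied to $f$, some $\mu$ gives $\limsup\|f-v_t\|_\infty=\infty$ almost surely.*

The proof rests on a measure which certifies that $f$ is far from $V$, although $f$ looks nearly linear outside a set of arbitrarily small mass. We write $m_c$ for the nonatomic part of a measure $m$, and $L^0(m_c)$ for the measurable functions with the topology of convergence in measure.

**4.2. Lemma.** *Let $f$ be continuous and $N(f)>0$. There are a Borel probability measure $m$ and a Borel function $\sigma:X\to\{-1,1\}$ such that*

$$\int\sigma(f-v)\,dm=N(f)\qquad\text{for all } v\in V, \tag{2}$$

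*and such that, for every finite $F\subseteq X$, the space $V_F=\{v\in V:v|_F=0\}$ is dense in $L^0(m_c)$.*

*Proof.* Let $B$ be the set of signed measures of norm at most 1 which annihilate $V$. It is convex and weak\* compact. By the theorems of Hahn–Banach and Riesz,

$$N(f)=\max_{\nu\in B}\int f\,d\nu .$$

The maximizers form a compact face of $B$, so by the Krein–Milman theorem one of them, $\nu$, is an extreme point of $B$. Since $N(f)>0$, its norm is 1. Write $\nu=\sigma m$ with $m=|\nu|$. This gives (2).

Suppose that $h\in L^\infty(m)$ and that $h\nu$ annihilates $V$. We claim that $h$ is constant. Subtracting a constant and rescaling, we may assume that $\int h\,dm=0$ and $|h|\le1$. Then both measures $(1\pm h)\nu$ annihilate $V$ and have norm 1. Since $\nu$ is extreme, $h=0$. Thus the annihilator of $V$ in $L^\infty(m)$ is $\mathbb R\sigma$, and the closure of $V$ in $L^1(m)$ is

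$$Z=\Big\{g:\int\sigma g\,dm=0\Big\}.$$

If $m_c=0$ there is nothing more to prove. Otherwise there are sets of arbitrarily small positive $m$-measure. Any bounded Borel function can be changed on such a set so as to belong to $Z$. Hence $V$ is dense in $L^0(m_c)$.

Let $W$ be the closure of $V_F$ in $L^0(m_c)$. The image of $V$ in the Hausdorff space $L^0(m_c)/W$ is finite dimensional and dense, so it is the whole quotient. If the quotient were not zero, $L^0(m_c)$ would carry a nonzero continuous linear functional. But such a functional is bounded on a neighborhood of 0, and that neighborhood contains all multiples of every function supported on a set of sufficiently small measure. The functional must vanish on these functions, and they span $L^0(m_c)$ because $m_c$ has no atoms. Hence $W=L^0(m_c)$. ∎

*Proof of Theorem 4.1.* Take $m$ and $\sigma$ from the lemma and fix $c<c'<N(f)$. By (2),

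$$\|f-v\|_\infty\cdot m\{|f-v|>c'\}\ \ge\ N(f)-c'\qquad\text{for all } v\in V. \tag{3}$$

On the other hand, for every finite $F$ and every $\eta>0$ there is a $u\in V$ such that

$$E=\{|f-u|\le\delta\}\quad\text{satisfies}\quad F\subseteq E,\quad m(X\setminus E)<\eta. \tag{4}$$

To see this, enlarge $F$ until the atoms outside it have total mass less than $\eta/2$. Since $N_0(f)<\delta$, some $u_0\in V$ is within $\delta$ of $f$ on $F$. By the lemma some $w\in V_F$ has $m_c\{|f-u_0-w|>\delta\}<\eta/2$. Put $u=u_0+w$.

On $E$ the function $f$ coincides with the continuous function

$$g=u+[f-u]_\delta,\qquad\text{and}\quad N(g)\le\delta. \tag{5}$$

(i) We build the sequence in stages. At stage $j$ apply (4) with $\eta=1/j$ and with $F$ the set of all points shown so far. As long as there is an $x\in E$ with $|f(x)-v_t(x)|>c'$, show such a point as $x_t$. This is legitimate because $v_t$ does not depend on $x_t$.

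This cannot go on forever. Otherwise the entire sequence would lie in $E$, the algorithm would receive the values of the function $g$ in (5), and its errors would exceed $c'$ from some time on.

We therefore reach a time $t$ at which $|f-v_t|\le c'$ on $E$. Show a point $x_t$ where $|f-v_t|$ is largest. By (3),

$$|e_t|\ge j\,(N(f)-c').$$

This ends stage $j$, and (i) follows.

(ii) By (4) choose $u_n\in V$ with $m\{|f-u_n|>\delta\}<2^{-n-1}$, and put

$$E_j=\bigcap_{n\ge j}\{|f-u_n|\le\delta\}.$$

These sets increase, and $m(X\setminus E_j)\le2^{-j}$. We define distributions $\mu_j$ and times $1\le t_1<t_2<\cdots$ inductively. Let $\mu_1=m(\cdot\mid E_1)$, and for $j>1$ let

$$\mu_j=(1-\epsilon_j)\mu_{j-1}+\epsilon_j\,m(\cdot\mid E_j),\qquad \epsilon_j=2^{-j}/t_{j-1}.$$

The measure $\mu_j$ is carried by $E_j$. By (5) with $u=u_j$, on $\mu_j$-random points the probability that $|e_t|>c'$ tends to 0. Since $x_t$ is independent of $v_t$, this probability is the expectation of $\mu_j\{|f-v_t|>c'\}$. Also $\mu_j$ dominates a positive multiple of $m$ on $E_j$. Hence we can choose $t_j$ so large that, with probability at least $1-2^{-j}$,

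$$m\{|f-v_{t_j}|>c'\}\le2^{1-j}. \tag{6}$$

The $\mu_j$ converge to a distribution $\mu$ with $|\mu(A)-\mu_j(A)|\le2^{-j}/t_j$ for all Borel sets $A$. The event (6) depends on only $t_j$ points, so on $\mu$-random points it has probability at least $1-2^{1-j}$. By the Borel–Cantelli lemma it holds for all large $j$ almost surely. Now apply (3). ∎

For independent systems it is enough to assume that the algorithm learns the exactly linear functions. This gives a characterization of completeness.

**4.3. Theorem.** *If $\varphi$ is independent, the following are equivalent.*

(a) *$\varphi$ is complete.*

(b) *Some modeling algorithm secures $\limsup|e_t|\le2N(f)$ for all bounded $f$.*

(c) *Some modeling algorithm secures $e_t\to0$ for all $f\in V$, and $\sup|e_t|<\infty$ for all continuous $f$.*

*Proof.* Theorem 3.2 gives (a) ⇒ (b), and (b) ⇒ (c) is clear.

Suppose that (c) holds and (a) fails. Choose a continuous $f_0$ with $N(f_0)=3$, and apply Lemma 4.2 to it. We again work in stages, now changing the function slightly at each one.

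At stage $j$ let $F$ be a finite set which contains all points shown so far, and outside which the atoms of $m$ have mass less than $1/(2j)$. By independence and the lemma, there is a $u\in V$ equal to $f_{j-1}$ on $F$ such that $E=\{|u-f_{j-1}|\le2^{-j}\}$ has $m(X\setminus E)<1/j$. Put

$$f_j=f_{j-1}+[u-f_{j-1}]_{2^{-j}} .$$

Then $f_j=f_{j-1}$ on $F$, and $f_j=u$ on $E\supseteq F$.

During this stage we reveal the values of $f_j$. Show points of $E$ at which $|f_j-v_t|>1$ for as long as there are any. This must stop, since otherwise all the data would be values of $u\in V$ and the errors would not tend to 0. When it stops, (2) and $\|f_j-f_0\|_\infty\le1$ give

$$2\le\int\sigma(f_j-v_t)\,dm\le1+\|f_j-v_t\|_\infty/j .$$

End the stage by showing a point with $|e_t|\ge j$.

The $f_j$ converge uniformly to a continuous function which agrees with every value revealed. Its errors are unbounded, contrary to (c). ∎

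**4.4. Comments.** 1. The level $c$ in the hypothesis $N(f)>c$ is exact. For $\delta<c$, the algorithm $(M_2)$ with $q=c$ satisfies the assumption of 4.1(i), and its errors are bounded whenever $N(f)<c$.

2. If $\varphi$ is independent but not complete, no modeling algorithm secures $\limsup|e_t|\le\psi(N(f))$ for all continuous $f$, whatever the finite nondecreasing function $\psi$. Apply 4.1 with $\delta=1$ and $c=\psi(1)$.

3. For any $\varphi$, if a modeling algorithm secures (1), then $N(f)\le CN_0(f)$ for all continuous $f$. Apply 4.1 with $\delta>N_0(f)$ and $c=C\delta$. So finite sets must determine the error of best approximation up to the factor $C$.

4. Let $X=[0,1]$ and $0=\lambda_0<\lambda_1<\cdots\to\infty$, and let $\varphi$ be the normalization of $(2^{-k}x^{\lambda_k})_{k\ge0}$. Its initial segments are Chebyshev systems, so $\varphi$ is independent. By Müntz's theorem it is complete exactly when $\sum_{k\ge1}1/\lambda_k=\infty$ (see [1]). This is therefore also the exact condition for (b) and for (c).

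5. For an independent incomplete system, seeing the point first lowers the best constant from $\infty$ to 2. In density estimation a comparable distinction, between proper and improper learning, lowers it from 3 to 2 [2].

6. The extreme point argument in 4.2 is that of de Branges [4] and Douglas [5]. The absence of continuous functionals is classical (compare Day [3]). Waiting for a learner to settle on a false hypothesis is a device from inductive inference [8]. Theorem 4.3 is akin to Glicksberg's theorem [7] that a uniform algebra whose restrictions to all closed sets are closed must be $C(X)$.

7. PROBLEM. Does 4.3 hold over $\mathbb C$? Our extreme point argument controls only real multipliers $h$.

## 5. The Factor 2

We now allow the algorithm to see the point first, and even to know the distribution from which the points are drawn.

**5.1. Theorem.** *Let $\dim V=\infty$. There is a distribution $\mu$ on $X$ with the following property. For every predicting algorithm there is a bounded Borel function $f$ with $N(f)>0$ such that, on $\mu$-random points, with positive probability*

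$$|e_t|>2N(f)\quad\text{for infinitely many } t .$$

**5.2. Lemma.** *If $\dim V=\infty$, there are distinct points $p,y_1,y_2,\ldots$ with $y_n\to p$, and uniformly bounded functions $b_n\in V$, such that*

$$b_n(p)=0,\qquad b_n(y_k)=0\ \ (k<n),\qquad b_n(y_n)=1,\qquad |b_n(y_k)|\le4^{-k}\ \ (k>n).$$

*Every function $h$ on $S=\{y_1,y_2,\ldots\}$ for which $h(y_n)$ converges is a uniform limit on $S$ of elements of $V$.*

*Proof.* The unit ball of $V$ in the supremum norm is not precompact. By the Arzelà–Ascoli theorem it fails to be equicontinuous at some point $p$. So there are $\eta>0$, points $z_k\to p$ and functions $w_k\in V$ with

$$\|w_k\|_\infty\le1,\qquad |w_k(z_k)-w_k(p)|\ge\eta .$$

Suppose that $y_i$ and $b_i$ have been chosen for $i<n$, and put $F=\{p,y_1,\ldots,y_{n-1}\}$. Pass to a subsequence along which $w_k$ converges on $F$. Choose $l=l(k)>k$ with $|w_k(z_l)-w_k(p)|\le1/k$. Then $d_k=w_l-w_k$ tends to 0 on $F$, and $\liminf|d_k(z_l)|\ge\eta$.

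The restriction map from $V$ onto the finite dimensional space $V|_F$ has a bounded linear right inverse. So there are $d_k'\in V_F$ with $\|d_k'-d_k\|_\infty\to0$. For large $k$ we have $\|d'_k\|_\infty\le3$ and $|d_k'(z_l)|\ge\eta/2$, the point $z_l$ is within $1/n$ of $p$, and $|b_i(z_l)|\le4^{-n}$ for all $i<n$. Put $y_n=z_l$ and $b_n=d_k'/d_k'(z_l)$. Then $y_n\notin F$ and $\|b_n\|_\infty\le6/\eta$.

On the space $c_0$ of null sequences, the operator $\lambda\mapsto(\sum_n\lambda_nb_n(y_k))_k$ differs from the identity by at most $\sup_k(k-1)4^{-k}<1$ in norm. It is therefore invertible, and the $b_n|_S$ span a dense subspace of $c_0$. Since the linear function $\langle\varphi(\cdot),\varphi(p)\rangle$ tends to 1 along $S$, the last assertion follows. ∎

*Proof of Theorem 5.1.* Let $\mu$ be carried by $S$, with $\mu\{y_n\}$ proportional to $2^{-n^2}$. Suppose that some algorithm has $|e_t|\le2N(f)$ for all large $t$ almost surely, for every bounded Borel $f$ with $N(f)>0$. Its run depends only on $f|_S$. We first observe:

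(∗) If $h:S\to\mathbb R$ is within $s>0$ of some $v\in\overline V$ on $S$, then almost surely the run on $h$ has $|e_t|\le2s$ for all large $t$.

Indeed, extend $h$ to $f$ by putting $f=v$ outside $S\cup\{p\}$ and $f(p)=v(p)\pm s$, with the sign chosen to make $f$ discontinuous at $p$. Then $0<N(f)\le s$.

By (∗) and the lemma, $e_t\to0$ almost surely whenever $h(y_n)$ converges.

We shall choose $n_1<n_2<\cdots$ and define functions on $S$ by

$$h_0=-1,\qquad h_j=h_{j-1}+2^{-j}b_{n_j}+2\cdot\mathbf 1_{\{y_{n_j}\}} .$$

Suppose that $h_{j-1}$ is defined. It converges along $S$. So there is a $T$ such that, with probability at least $1-2^{-j}$, the run on $h_{j-1}$ has $|e_t|<2^{-j}$ for all $t\ge T$.

Let $\tau_n$ be the first time at which $x_t\in\{y_k:k\ge n\}$. The probability that $\tau_n\ge T$ and $x_{\tau_n}=y_n$ tends to 1 as $n\to\infty$. Choose $n_j>n_{j-1}$ for which it is at least $1-2^{-j}$.

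Let $h=\lim h_j$. Then $h(y_k)=h_{j-1}(y_k)$ for $k<n_j$, so the runs on $h$ and on $h_{j-1}$ make the same prediction at time $\tau_{n_j}$. But

$$h(y_{n_j})=h_{j-1}(y_{n_j})+2+2^{-j}.$$

Hence, with probability at least $1-2^{1-j}$, the run on $h$ has an error greater than 2 at its first visit to $y_{n_j}$. By the Borel–Cantelli lemma it almost surely has infinitely many such errors.

However, $v=\sum_j2^{-j}b_{n_j}$ belongs to $\overline V$, and $h-v=\pm1$ on $S$. This contradicts (∗) with $s=1$. ∎

**5.3. Comments.** 1. By 3.1 and 5.1, the algorithm asked for in [12, 4.2.1] exists if and only if $\dim V<\infty$. We read the question as asking for one algorithm which serves all $f$. If $N(f)>0$ is given in advance, $(M_2)$ with $q=2N(f)$ suffices.

2. Since $N(f)>0$ in 5.1, the constant 2 in Theorem 3.2 cannot be lowered for any infinite dimensional system.

3. Discontinuous functions are needed here, unlike in Section 4. For continuous $f$, predicting the value at the nearest earlier point gives $e_t\to0$.

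## 6. The Critical Threshold

We turn to the algorithm of [12], keeping its name.

$$a_{t+1}=\begin{cases}a_t+e_t\varphi_t&\text{if } |e_t|>\alpha,\\ a_t&\text{otherwise.}\end{cases} \tag{$L_3$}$$

By [12, Theorem 4.1], if $|f-\langle\varphi,a^*\rangle|\le\alpha/2$ on $X$, then

$$\sum_{|e_t|>\alpha}|e_t|\,(|e_t|-\alpha)\le\|a^*-a_0\|^2 . \tag{7}$$

If $|f-\langle\varphi,a^*\rangle|\le\alpha/2-\gamma$ with $\gamma>0$, the same computation shows that each correction lowers $\|a^*-a_t\|^2$ by at least $2\alpha\gamma$. So for $N(f)<\alpha/2$ the sum has finitely many terms, and only $N(f)=\alpha/2$ is in question.

Problem 4.2.2 of [12] asks whether $\limsup|e_t|\le\alpha$ still holds in this case, when the infimum defining $N(f)$ need not be attained.

**6.1. Theorem on $(L_3)$.** *Let $X$ be a compact interval, and let $\varphi$ be complete, with a nonzero derivative at some interior point $p$. For all $\alpha>0$ and $a_0\in H$ there are a bounded $f$ with $N(f)=\alpha/2$ and a sequence of points for which $\limsup|e_t|=\infty$.*

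*Proof.* By scaling let $\alpha=2$. Adding $b$ to $a_0$ and $\langle\varphi,b\rangle$ to $f$ changes neither the errors nor $N(f)$, so we may take $a_0=2\varphi(p)$. The unit vector $\tau=\varphi'(p)/\|\varphi'(p)\|$ is orthogonal to $\varphi(p)$. Fix $z<p$ so near to $p$ that $\langle\varphi(z),\tau\rangle$ and $\langle\varphi(z),\varphi(p)\rangle$ are both nonzero. The function $f$ will vanish except at the points specified below.

Stage $j$ begins with a vector $a$ such that $|\langle\varphi(p),a\rangle|\ge2$. For a small $h\in(0,1/j)$ put $y=p+2h$ and $y'=p+h$, to the left of all earlier pairs, and set

$$f(y)=1+1/j,\qquad f(y')=-1-1/j .$$

For small $h$ one of these points has an error of modulus greater than 2. Show it, and then show the two points alternately until an error of modulus at most 2 occurs. This happens, because from the second one on the errors form a geometric progression with ratio $-\langle\varphi(y),\varphi(y')\rangle\in(-1,0)$.

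The resulting vector $a'$ fits one of the two values exactly and the other to within 2. The vectors $w=\varphi(y)-\varphi(y')$ and $s=\varphi(y)+\varphi(y')$ are orthogonal, $a'-a$ lies in their span, and

$$\langle w,a'\rangle\ge2/j,\qquad|\langle s,a'\rangle|\le2 .$$

Let $h\to0$ with $a$ and $j$ fixed. Then $w\to0$, $w/\|w\|\to\tau$ and $\|s\|\to2$. Hence $\lambda=\langle w,a'\rangle/\|w\|\to\infty$ and $a'/\lambda\to\tau$.

Now show $z$. The error $e$ and the corrected vector $a''=a'+e\varphi(z)$ satisfy

$$e/\lambda\to-\langle\varphi(z),\tau\rangle,\qquad \langle\varphi(p),a''\rangle/\lambda\to-\langle\varphi(z),\tau\rangle\langle\varphi(z),\varphi(p)\rangle .$$

Both limits are nonzero. Fix $h$ so small that $|e|>j+2$ and $|\langle\varphi(p),a''\rangle|\ge2$, and pass to the next stage. Thus the errors are unbounded.

The oscillation of $f$ at $p$ is 2, so $N(f)\ge1$. Given $J$, take a continuous $g$ with $|g|\le1$ which equals $f/2$ on the first $J$ pairs and vanishes on the others. Then $\|f-g\|_\infty\le1+1/J$. By completeness $N(f)=1$. ∎

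Problem 4.2.7 of [12] asks whether, for random points, the excesses $|e_t|-\alpha$ are almost surely summable to some power less than 1. No improvement of this kind is possible, even in the plane.

**6.2. Theorem on $(L_3)$.** *Let $\epsilon>0$, and let $\omega:(0,\infty)\to[0,\infty)$ satisfy $\omega(s)/s\to\infty$ as $s\to0$. Let $H=\mathbb R^2$, $\varphi(x)=x$ and $\alpha=2$. There are a compact subset $X$ of the unit circle, a continuous $f$ with $N(f)=\|f\|_\infty=1$, a vector $a_0$ and a distribution $\mu$ such that, on $\mu$-random points, with probability at least $1-\epsilon$,*

$$\sum_{|e_t|>2}\omega(|e_t|-2)=\infty .$$

*Proof.* We choose angles $\theta_j\downarrow0$ and heights $1=h_0>h_1>\cdots>0$. The set $X$ consists of the points $x_j^\pm=(\pm\cos\theta_j,\sin\theta_j)$, $j\ge1$, and their limits $(\pm1,0)$. Put

$$f(x_j^\pm)=-1+h_j\sin\theta_j,\qquad f(\pm1,0)=-1 .$$

Then $f$ is continuous, $\|f\|_\infty=1$, and the two limit points show that $N(f)=1$. For $a=(\xi,\eta)$ the error at $x_j^\pm$ is $-D_j^\pm$, where

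$$D_j^\pm=1\pm\xi\cos\theta_j+(\eta-h_j)\sin\theta_j .$$

Let $l_0=3/2$, $l_j=\sec\theta_j$, and $R_j=[-l_j,l_j]\times[0,h_j]$. On $R_j$ we have $-1\le D_j^\pm\le2$, so the $j$th pair causes no corrections there.

Let $a_0=(l_0,h_0)$. We arrange that $R_j\subseteq R_{j-1}$, and that the corrections caused by the $j$th pair lead from an upper corner of $R_{j-1}$ to an upper corner of $R_j$ without leaving $R_{j-1}$.

By symmetry we start from $(l_{j-1},h_{j-1})$. Write $\theta=\theta_j$ and $r=h_{j-1}-h_j$, where $r$ is to be chosen in $[h_{j-1}/3,\,2h_{j-1}/3]$. For small $\theta$ only $x_j^+$ causes a correction, and its size is

$$E_0=1+l_{j-1}\cos\theta+r\sin\theta\in(2,3).$$

A correction of size $E$ lowers $\eta$ by $E\sin\theta$ and makes one of $D_j^\pm$ zero. The other then equals $2+2(\eta-h_j)\sin\theta$. So the corrections alternate between the two points, and for as long as they last their sizes are

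$$E_1=2+2(r-E_0\sin\theta)\sin\theta,\qquad E_{k+1}=E_k\cos2\theta .$$

The number $n=\log(E_1/2)/|\log\cos2\theta|$ is continuous in $r$, and $\theta n\to r/2$ uniformly as $\theta\to0$. For every small $\theta$ we can therefore choose $r$ so that $n=n_j$ is a positive integer. Then $E_n>2=E_{n+1}$, and there are exactly $n+1$ corrections.

After each of them $h_j\le\eta\le h_{j-1}$ and $|\xi|\cos\theta=1+(\eta-h_j)\sin\theta$. Hence $|\xi|\le\sec\theta+\tan\theta<l_{j-1}$ for small $\theta$. After the last one $\eta=h_j$ and $|\xi|=l_j$, as required.

For $1\le k\le n$ we have $0<E_k-2\le2\sin\theta$, while

$$\sum_{k=1}^n(E_k-2)=2\sum_{i=1}^n\big((\cos2\theta)^{-i}-1\big)\ \ge\ n^2|\log\cos2\theta|=\frac{r^2}{2}+o(1).$$

For small $\theta$ this exceeds $h_{j-1}^2/20$, a bound independent of $\theta$. Since $\omega(s)/s\to\infty$, we can fix $\theta_j$ so small that $\sum_{k=1}^n\omega(E_k-2)\ge1$.

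Finally give each of $x_j^\pm$ the mass $p_j>0$. Each correction of stage $j$ waits for one particular point of the $j$th pair. The other point of that pair and all earlier pairs have no effect meanwhile. The probability that a point of a later pair arrives first is at most $2\sum_{i>j}p_i/p_j$. Let the masses decrease so fast that

$$\sum_j\frac{2(n_j+1)}{p_j}\sum_{i>j}p_i<\epsilon .$$

With probability at least $1-\epsilon$ all stages then run as described, and each contributes at least 1 to the sum. ∎

**6.3. Comments.** 1. Theorem 6.1 applies, for example, to the normalization of $(2^{-k}x^k)_{k\ge0}$ on $[0,1]$. By (7), the infimum $N(f)$ is not attained for the function constructed there. This supplies the examples with $N(f)>0$ requested in [12, 4.2.4].

2. With $\omega(s)=s\log(1+1/s)$, Theorem 6.2 gives a single example in which, with probability at least $1-\epsilon$, the sum $\sum_{|e_t|>\alpha}(|e_t|-\alpha)^p$ diverges for every $p<1$, although (7) holds with $a^*=0$.
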